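# A Short Convergence Proof for Accelerated-JKO via Weber's Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

The Accelerated-JKO scheme (A-JKO) and its implicit variant (IA-JKO) are known to converge, under regularity assumptions on the iterates, to the Wasserstein Accelerated Information Gradient Flow (AIGF). The existing proof derives a discrete energy inequality, takes the limit in a weak momentum equation, and then reconstructs the Hamilton–Jacobi equation. We give a shorter, self-contained proof of the whole theorem that treats both schemes together. It rests on one product-rule identity, a discrete form of Weber's formula from fluid mechanics, which identifies the limiting potential with the action of the particles. The Hamilton–Jacobi equation then holds classically, and the other equations follow by differentiation. The gradient form of the limit velocity, previously a hypothesis, becomes a conclusion.

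## 1 Introduction

The JKO scheme (Jordan et al., 1998) approximates a Wasserstein gradient flow by a sequence of minimization problems. The AIGF (Wang & Li, 2022) is a second-order counterpart of that flow, with momentum and friction. Anonymous (2026) introduced two variational discretizations of it, A-JKO and IA-JKO. Their main result (Theorem 2 there, stated informally as Theorem 1) says that a subsequence of either scheme converges to a weak solution of the AIGF. When the limit velocity is a gradient, the limit also solves the Hamilton–Jacobi and particle forms of the flow.

That proof reaches the scalar Hamilton–Jacobi equation only after a weak vector equation has been established. However, the hypotheses bound the score $\nabla\log\rho_k$ pointwise. This forces $\log\rho_k$ itself to converge locally uniformly, and the scalar equation involves only $\log\rho$. We therefore ask:

> *Can the potential be read off directly from the iterates, so that the remaining claims follow from calculus?*

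It can: the potential is the damped action accumulated along a particle path.

**Contributions.**

- We prove all four parts of the convergence theorem from a subset of its hypotheses (Theorem 2). The tools are Arzelà–Ascoli, discrete Grönwall, and the calculus of Lipschitz functions. No result of Anonymous (2026) is invoked.
- The same proof shows that the limit velocity is always a gradient, and that the Hamilton–Jacobi equation holds at every point.
- Two short supplements remove the residual hypothesis and the passage to a subsequence (Appendix B). The main proof does not depend on them.

## 2 Related Work

**Accelerated-JKO.** The closest work is Anonymous (2026), whose Appendix B is the proof we compare with. The preprint of Lee & Nitanda (2026) treats A-JKO. Its abbreviated theorem likewise gives subsequential convergence and takes the gradient form as a hypothesis; we have not compared with its appendix. We know of no other proof.

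**Variational Schemes with Inertia.** For the KL divergence, the AIGF is a damped isothermal Euler system. Optimal-transport discretizations of compressible Euler equations appear in Gangbo & Westdickenberg (2009) and Cavalletti et al. (2014), with measure-valued limits. Gallouët et al. (2021) prove convergence of a Lagrangian particle method for barotropic fluids. Fornasier et al. (2026) construct Newtonian evolutions of measures by lifting them to $L^2$. We also work in $L^2$, where our Lipschitz hypotheses make compactness elementary.

**Weber's Formula.** In an ideal barotropic fluid, the velocity pulled back by the flow map changes only by a gradient. This is due to Weber (1868) and is closely related to Cauchy's invariants; see Frisch & Villone (2014) for the history. Our contribution is to observe that both schemes satisfy a damped version of this formula up to a vanishing error, and that this version suffices to identify the limit.

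## 3 Preliminaries

**Notation.** We write $\iota$ for the identity map, $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm, $\mathcal W_2$ for the Wasserstein distance on $\mathcal P_2(\mathbb R^d)$, and $T_{\mu\to\rho}$ for the Brenier map. The energy and its first variation, up to a constant, are
$$E(\rho)=\int V\,d\rho+\int\rho\log\rho\,dx,\qquad W_\rho=V+\log\rho .$$
The subscript $k$ refers to iterates and the subscript $t$ to continuous time. Thus $W_k=W_{\rho_k}$ and $W_t=W_{\rho_t}$.

**Accelerated Information Gradient Flow.** Given a friction $\alpha_t\ge0$ and a density $\rho_0$, the Wasserstein AIGF is
$$\partial_t\rho+\nabla\cdot(\rho\nabla\phi)=0,\qquad \partial_t\phi+\alpha_t\phi+\tfrac12|\nabla\phi|^2+W_t=0,\qquad \phi_0=0. \tag{1}$$
Its particle form is
$$\dot X_t=U_t,\qquad \dot U_t=-\alpha_tU_t-\nabla W_t(X_t),\qquad X_0=\iota,\quad U_0=0. \tag{2}$$

## 4 Discretization of Wasserstein-AIGF

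### 4.1 The Two Schemes

Fix a grid $0=t_0<\dots<t_K=T$, with steps $\tau_k=t_{k+1}-t_k$ and mesh $\bar\tau=\max_k\tau_k$. Start from $\rho_0$ and $v_0=0$, and put
$$\alpha_k=\alpha_{t_k},\qquad\beta_k=(1+\alpha_k\tau_k)^{-1},\qquad s_k=\beta_k\tau_k^2,\qquad u_k=\beta_k\tau_kv_k .$$

**Definition 1** (A-JKO; Anonymous, 2026). With $\mu_k=(\iota+u_k)_\sharp\rho_k$,
$$\rho_{k+1}\in\arg\min_\rho\Big\{E(\rho)+\tfrac1{2s_k}\mathcal W_2^2(\mu_k,\rho)\Big\},\qquad M_k=T_{\mu_k\to\rho_{k+1}}\circ(\iota+u_k).$$

**Definition 2** (IA-JKO; Anonymous, 2026).
$$\rho_{k+1}\in\arg\min_\rho\Big\{E(\rho)+\tfrac1{2s_k}\|T_{\rho_k\to\rho}-\iota-u_k\|_{\rho_k}^2\Big\},\qquad M_k=T_{\rho_k\to\rho_{k+1}}.$$

In both schemes $\rho_{k+1}=(M_k)_\sharp\rho_k$. The next velocity and the residual are defined by
$$v_{k+1}\circ M_k=\frac{M_k-\iota}{\tau_k},\qquad r_k=M_k-\iota-u_k+s_k\nabla W_{k+1}\circ M_k . \tag{3}$$

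### 4.2 Convergence via the Action

**Theorem 1** (Convergence to the AIGF; informal). *Suppose the velocities are uniformly Lipschitz and the forces $\nabla W_k$ have uniformly linear growth. Then, as $\bar\tau\to0$, the densities, velocities and particle paths of either scheme converge to a solution of (1) and (2).*

The formal statement is Theorem 2 in Appendix A, supplemented by Appendix B. To see the idea, take a smooth solution of (2). The pulled-back velocity $P=DX^\top U$ satisfies
$$\dot P+\alpha_tP=\nabla\ell,\qquad \ell=\tfrac12|U|^2-W_t\circ X .$$
Hence $P=\nabla A$, where $A$ is the damped action, defined by $\dot A+\alpha_tA=\ell$ and $A_0=0$. The function $\phi=A\circ X^{-1}$ then solves (1). The iterates obey the same identity up to a small error. Passing to the limit in it is easy, because $\ell$ contains no derivative and $P$ is linear in $DX$.

**Remark 1** (Comparison with the proof of Anonymous (2026)). That proof also uses discrete flow maps, Arzelà–Ascoli and the chain rule along trajectories. We dispense with the following parts of it:

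- the propagation of score bounds (Lemma 1 and Corollary 1 there);
- the energy inequality obtained from geodesic convexity (Proposition 8 and Corollary 2);
- the explicit modulus of continuity in time (Lemma 2);
- the discrete weak formulations, including the five-term momentum balance;
- the lower semicontinuity of Fisher information and the truncation of $\log\rho_t$.

## 5 Conclusion

Convergence of both Accelerated-JKO schemes follows from compactness of Lipschitz maps and a discrete Weber formula. As in the original theorem, uniform regularity of the iterates is assumed. We do not address when that regularity follows from the data.

## AI Use Statement

This paper, including its proofs, was written by an AI model.

## A Proofs

### A.1 Assumptions

Consider a sequence of grids with $\bar\tau\to0$. On each grid take the iterates of either scheme, started from the same $\rho_0$. Constants $C$ may change from line to line, but depend on neither the grid nor $k$. We abbreviate $\|\cdot\|=\|\cdot\|_{\rho_0}$.

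**Assumption 1** (Data). $\nabla V$ is Lipschitz, $\alpha:[0,T]\to[0,\infty)$ is continuous, and $\rho_0\in\mathcal P_2(\mathbb R^d)$ has an a.e. positive density.

**Assumption 2** (Regularity). $\operatorname{Lip}(v_k)\le L$ with $\bar\tau L\le\frac12$. For $k\ge1$, $|\nabla W_k(x)|\le C(1+|x|)$ holds $\rho_k$-a.e.

The force has its usual weak meaning here: $\rho_k\in W^{1,1}_{\rm loc}$ and $\nabla W_k=\nabla V+\nabla\rho_k/\rho_k$.

**Assumption 3** (Residual). $\|r_k\|_{\rho_k}\le\varepsilon\tau_k^2$, where $\varepsilon=\varepsilon(\bar\tau)\to0$.

These are contained, respectively, in Assumptions 1–3, Assumption 5 and Assumption 7 of Anonymous (2026). We use none of their other hypotheses. In particular, we do not assume that the AIGF has a solution.

### A.2 Definition of a Solution

**Definition 3** (Weak solution; Definitions 4 and 5 of Anonymous, 2026). Let $t\mapsto\rho_t$ be $\mathcal W_2$-continuous. Let $\Phi$ satisfy $\Phi_0\equiv0$ and $\Phi_t(0)=0$, with $v_t=\nabla\Phi_t$ being $L$-Lipschitz and of linear growth, uniformly in $t$. The pair $(\rho,\Phi)$ is a *weak solution* if
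$$\int_0^T\!\!\int\big[\partial_t\psi+\langle\nabla\psi,v\rangle\big]\,d\rho_t\,dt+\int\psi(\cdot,0)\,d\rho_0=0, \tag{4}$$
$$\int_0^T\!\!\int\big[\langle\partial_t\xi+(D\xi)v-\alpha_t\xi,\,v\rangle-\langle\xi,\nabla V\rangle+\nabla\cdot\xi\big]\,d\rho_t\,dt=0 \tag{5}$$
for all scalar $\psi$ and vector-valued $\xi$ in $C_c^\infty(\mathbb R^d\times[0,T))$.

### A.3 Compactness

We write $f_k\rightrightarrows f$ if $f_k\to f_t$ whenever an index $k$ is chosen on each grid so that $t_k\to t$. For functions on $\mathbb R^d$, the convergence meant is locally uniform. Since $[0,T]$ is compact, the usual subsequence argument shows that this is equivalent to continuity of $t\mapsto f_t$ together with $f_k-f_{t_k}\to0$ uniformly in $k$. In particular, time interpolants of $f_k$ converge uniformly, and its Riemann sums converge to integrals of $f$.

**Lemma 1.**

*(a) The convex set $\mathcal K=\{f:\mathbb R^d\to\mathbb R^d:\operatorname{Lip}f\le C,\ \|f\|\le C\}$ is compact in $L^2(\rho_0)$. Within $\mathcal K$, convergence in $L^2(\rho_0)$ implies locally uniform convergence.*

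*(b) Suppose probability densities $\sigma_n\in W^{1,1}_{\rm loc}$ satisfy $|\nabla\sigma_n|\le C(1+|x|)\sigma_n$ and converge narrowly to a probability measure $\sigma$. Then $\sigma_n$ and $\sigma$ have positive, locally Lipschitz densities, $\log\sigma_n\to\log\sigma$ locally uniformly, and $|\nabla\log\sigma|\le C(1+|x|)$ a.e.*

*Proof.* (a) Since $|f(0)|\le\|f\|+C\|\iota\|$, all $f\in\mathcal K$ share a linear growth bound. By Arzelà–Ascoli, every sequence in $\mathcal K$ has a locally uniformly convergent subsequence. That subsequence converges in $L^2(\rho_0)$ by dominated convergence. Because $\rho_0>0$ a.e., an $L^2(\rho_0)$ limit determines the continuous limit, which gives the second claim.

(b) For $\delta>0$, the weak gradient of $\log(\sigma_n+\delta)$ is bounded by $C(1+|x|)$. So $\sigma_n$ has a continuous version, and letting $\delta\to0$ gives
$$\sigma_n(x)\le e^{C(1+R)|x-y|}\,\sigma_n(y)\qquad(x,y\in B_R).$$
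Thus $\sigma_n>0$, and the functions $\log\sigma_n$ are equi-Lipschitz on every ball. By tightness, some fixed ball has $\sigma_n$-mass in $[\frac12,1]$ for all $n$, so the display bounds $|\log\sigma_n(0)|$. Arzelà–Ascoli now applies. Every subsequential limit $h$ of $\log\sigma_n$ satisfies $e^h\,dx=\sigma$ and inherits the gradient bound. ∎

### A.4 One-step Identities

Lipschitz maps are differentiable a.e., and bi-Lipschitz maps preserve null sets. The chain rule therefore holds a.e. for a locally Lipschitz function composed with a bi-Lipschitz map. We use this freely.

Since $\tau_kL\le\frac12$, the contraction principle shows that $\iota-\tau_kv_{k+1}$ is a bijection of $\mathbb R^d$. Both it and its inverse are $e^{2L\tau_k}$-Lipschitz. By (3), the inverse equals $M_k$ $\rho_k$-a.e., and from now on we take this version of $M_k$. Define
$$X_0=\iota,\qquad X_{k+1}=M_k\circ X_k,\qquad U_k=v_k\circ X_k .$$
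Then $\rho_k=(X_k)_\sharp\rho_0$, and the maps $X_k$, $X_k^{-1}$, $U_k$ are $C$-Lipschitz. Composing (3) with $X_k$ gives
$$X_{k+1}-X_k=\tau_kU_{k+1},\qquad U_{k+1}-U_k=\tau_k\big(-\alpha_kU_{k+1}-\nabla W_{k+1}\circ X_{k+1}+e_k\big), \tag{6}$$
where $e_k=r_k\circ X_k/s_k$ satisfies $\|e_k\|\le C\varepsilon$.

**Lemma 2** (A priori bound and discrete Weber formula). *For small $\bar\tau$,*
$$\|X_k\|+\|U_k\|\le C,\qquad\|X_{k+1}-X_k\|+\|U_{k+1}-U_k\|\le C\tau_k. \tag{7}$$
*Moreover, $P_k=DX_k^\top U_k$ and $\ell_k=\frac12|U_k|^2-W_k\circ X_k$ satisfy*
$$P_{k+1}-P_k=\tau_k\big(-\alpha_kP_{k+1}+\nabla\ell_{k+1}+R_k\big),\qquad\|R_k\|\le C(\varepsilon+\bar\tau). \tag{8}$$

*Proof.* Let $N_k=1+\|X_k\|+\|U_k\|$, which is finite because the maps are Lipschitz. By (6) and the linear growth of $\nabla W_{k+1}$,
$$N_{k+1}-N_k\le\|X_{k+1}-X_k\|+\|U_{k+1}-U_k\|\le C\tau_kN_{k+1}.$$
Once $C\bar\tau\le\frac12$, this gives $N_{k+1}\le e^{2C\tau_k}N_k$, and (7) follows.

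Next, the first equation of (6) gives $DX_{k+1}-DX_k=\tau_kDU_{k+1}$. Hence
$$P_{k+1}-P_k=DX_{k+1}^\top(U_{k+1}-U_k)+\tau_kDU_{k+1}^\top U_k .$$
By Lemma 1(b), applied to a constant sequence, $W_{k+1}$ is locally Lipschitz. Therefore
$$\nabla\ell_{k+1}=DU_{k+1}^\top U_{k+1}-DX_{k+1}^\top(\nabla W_{k+1}\circ X_{k+1}).$$
Substituting the second equation of (6) gives the identity in (8), with
$$R_k=DX_{k+1}^\top e_k-DU_{k+1}^\top(U_{k+1}-U_k).$$
Both Jacobians are bounded, so the estimate on $R_k$ follows from (7). ∎

### A.5 Convergence to the AIGF

Let $(\bar\rho_t,\bar v_t)=(\rho_k,v_k)$, where $k$ is the largest index with $t_k\le t$.

**Theorem 2.** *Under Assumptions 1–3, there are a subsequence and a limit $(\rho,v)$ with the following properties.*

1. *We have $\sup_t\mathcal W_2(\bar\rho_t,\rho_t)\to0$, and $\bar v\to v$ locally uniformly on $\mathbb R^d\times[0,T]$. The field $v$ is $L$-Lipschitz in $x$ and locally Lipschitz in $t$. The curve $t\mapsto\rho_t$ is $\mathcal W_2$-Lipschitz. For every $t$, $\|\bar v_t\|_{\bar\rho_t}^2\to\|v_t\|_{\rho_t}^2$ and $E(\bar\rho_t)\to E(\rho_t)$.*
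2. *The pair $(\rho,v)$ satisfies (4) and (5).*
3. *We have $v=\nabla\Phi$ for $\Phi_t(x)=\int_0^1\langle v_t(\theta x),x\rangle\,d\theta$, and $(\rho,\Phi)$ is a weak solution. There is a gauge $g\in C^1[0,T]$ with $g(0)=0$ such that $\phi=\Phi-g$ is $C^1$ and satisfies the Hamilton–Jacobi equation in (1) everywhere.*
4. *We have $\rho_t=(X_t)_\sharp\rho_0$, where $X$ is the flow of $v$. Put $U_t=v_t\circ X_t$. For $\rho_0$-a.e. $z$, the path $t\mapsto(X_t(z),U_t(z))$ is Lipschitz and satisfies (2) for a.e. $t$. The discrete paths converge: $(X_k,U_k)\rightrightarrows(X,U)$.*

*Proof.* **Extracting the limit.** By (7), the piecewise affine time interpolants of $(X_k,U_k)$ are equi-Lipschitz curves in the compact set $\mathcal K\times\mathcal K$. By Arzelà–Ascoli, a subsequence converges in $L^2(\rho_0)$, uniformly in time, to a Lipschitz curve $(X_t,U_t)$. Lemma 1(a) gives $X_k\rightrightarrows X$ and $U_k\rightrightarrows U$. Summing the first equation of (6) gives
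$$X_t=\iota+\int_0^tU_\theta\,d\theta .$$

Each $X_t$ inherits the two-sided Lipschitz bounds of $X_k$. If $t_k\to t$ and $x$ is fixed, the points $X_k^{-1}(x)$ are bounded, and each of their limit points $z$ solves $X_t(z)=x$. So $X_t$ is a bi-Lipschitz bijection. Since the inverses are equi-Lipschitz, $X_k^{-1}\rightrightarrows X^{-1}$. Consequently
$$v_k=U_k\circ X_k^{-1}\rightrightarrows v,\qquad v_t:=U_t\circ X_t^{-1}.$$
The field $v$ is jointly continuous and $L$-Lipschitz in $x$, so it has linear growth uniformly in $t$. Its flow is $X$.

Put $\rho_t=(X_t)_\sharp\rho_0$. Then
$$\mathcal W_2(\rho_k,\rho_t)\le\|X_k-X_t\|,\qquad\mathcal W_2(\rho_t,\rho_{t'})\le\|X_t-X_{t'}\|,$$
which proves the claims about $\mathcal W_2$. Now apply Lemma 1(b). Taking $k=1$ on each grid shows that $\rho_0$ is continuous and positive and obeys the same score bound as the later iterates. Taking arbitrary $t_k\to t$ then gives
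$$W_k\rightrightarrows W,\qquad|\nabla W_t(x)|\le C(1+|x|).$$
The kinetic energies converge because $\|v_k\|_{\rho_k}=\|U_k\|$. The energies $E(\rho_k)=\int W_k\circ X_k\,d\rho_0$ converge because the integrands are dominated by $C(1+|z|^2)$. This proves part 1, except for the Lipschitz bound on $v$ in time, which is (10) below.

**The action is a potential.** Set $P_t=DX_t^\top U_t$ and $\ell_t=\frac12|U_t|^2-W_t\circ X_t$, so that $\ell_k\rightrightarrows\ell$. Fix $\zeta\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ and define
$$p_t=\int\langle P_t,\zeta\rangle\,dz,\qquad q_t=-\int\ell_t\,\nabla\cdot\zeta\,dz,$$
with $p_k$ and $q_k$ defined likewise. We test (8) against $\zeta$, and each term has a limit:

- $q_k\rightrightarrows q$, because $\ell_k\rightrightarrows\ell$.
- $p_k\rightrightarrows p$. Indeed, when $t_k\to t$, the bounded Jacobians $DX_k$ converge weakly-$*$ in $L^\infty$ to $DX_t$, while $U_k\to U_t$ uniformly on $\operatorname{supp}\zeta$.
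- $\int\langle R_k,\zeta\rangle\,dz\to0$ uniformly in $k$, because $\rho_0$ is bounded below on $\operatorname{supp}\zeta$.

Summing over $k$, with $P_0=0$, gives $p_t=\int_0^t(q_\theta-\alpha_\theta p_\theta)\,d\theta$. We solve this scalar linear equation. Since $\zeta$ is arbitrary, the result is
$$P_t=\nabla A_t,\qquad A_t(z):=\int_0^te^{-\int_\theta^t\alpha}\,\ell_\theta(z)\,d\theta. \tag{9}$$

Define $\phi_t=A_t\circ X_t^{-1}$. This function is jointly continuous and locally Lipschitz in space, and $\phi_0=0$. By the chain rule, (9) reads
$$DX_t^\top(v_t\circ X_t)=DX_t^\top(\nabla\phi_t\circ X_t)\quad\text{a.e.}$$
Since $DX_t$ is invertible a.e., $\nabla\phi_t=v_t$ a.e. As $v_t$ is continuous, $\phi_t$ is $C^1$ and $\nabla\phi_t=v_t$ everywhere.

**Hamilton–Jacobi equation.** For $x=X_t(z)$,
$$\phi_{t+h}(x)-\phi_t(x)=\big[A_{t+h}(z)-A_t(z)\big]-\big[\phi_{t+h}(X_{t+h}(z))-\phi_{t+h}(X_t(z))\big].$$
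Divide by $h$ and let $h\to0$. By (9), the first bracket contributes $\ell_t(z)-\alpha_tA_t(z)$. By the mean value theorem and the joint continuity of $\nabla\phi=v$, the second contributes $|v_t(x)|^2$. Therefore, at every point,
$$\partial_t\phi=-\alpha_t\phi-\tfrac12|v|^2-W_t .$$
The right side is continuous, so $\phi\in C^1$. We have $\Phi_t=\phi_t-\phi_t(0)$, so the gauge is $g(t)=-\phi_t(0)$. (If the first variation is normalized as $W_t+c$, add to $g$ the solution of $\dot{\tilde g}+\alpha_t\tilde g=c$, $\tilde g(0)=0$.)

The spatial gradient of the right side is bounded a.e. by $C(1+|x|)$. Integrating in time and taking the gradient gives
$$|v_t(x)-v_{t'}(x)|\le C(1+|x|)\,|t-t'|, \tag{10}$$
which completes part 1.

**Particle and weak forms.** The field $v$ is now locally Lipschitz in $(x,t)$, and $Dv=D^2\phi$ is symmetric. The distributional gradient of the Hamilton–Jacobi equation is therefore
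$$\partial_tv+(Dv)v=-\alpha_tv-\nabla W_t\qquad\text{a.e.} \tag{11}$$
Each $X_t$ is bi-Lipschitz. So by Fubini, for a.e. $(z,t)$, the field $v$ is differentiable at $(X_t(z),t)$ and (11) holds there. The chain rule for the Lipschitz path $U_t(z)=v_t(X_t(z))$ gives (2). This proves part 4.

Integrating $\frac d{dt}\psi(X_t,t)$ against $dt\,d\rho_0$ gives (4). Next, integrate $\frac d{dt}\langle\xi(X_t,t),U_t\rangle$ in the same way, using (2). The integrand is bounded, and the boundary terms vanish because $U_0=0$ and $\xi(\cdot,T)=0$. Together with
$$\int\langle\xi,\nabla W_t\rangle\,d\rho_t=\int\big[\langle\xi,\nabla V\rangle-\nabla\cdot\xi\big]\,d\rho_t,$$
this gives (5). Part 2 follows, and with it the remaining claim of part 3. ∎

## B Strengthening Theorem 2

### B.1 Removing Assumption 3

The variation below is that of Jordan et al. (1998). Anonymous (2026, Proposition 6 and Appendix B.7) shows that $r_k=0$ for A-JKO. For IA-JKO, they use orthogonality to gradients under an additional hypothesis on the Brenier potentials. We follow that idea and show that Assumption 2 is enough.

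**Proposition 1.** *Under Assumptions 1 and 2, $r_k=0$ for A-JKO, and $\|r_k\|_{\rho_k}\le C\tau_k^3$ for IA-JKO when $\bar\tau$ is small.*

*Proof.* Let $\eta\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ and $\xi=\eta\circ M_k^{-1}$. Consider the competitor
$$\rho^\delta=(M_k+\delta\eta)_\sharp\rho_k=(\iota+\delta\xi)_\sharp\rho_{k+1}.$$
The field $\xi$ is Lipschitz with compact support. A change of variables and an integration by parts give
$$\frac d{d\delta}\Big|_{\delta=0}E(\rho^\delta)=\int\big[\langle\nabla V,\xi\rangle-\nabla\cdot\xi\big]\,d\rho_{k+1}=\langle\nabla W_{k+1}\circ M_k,\eta\rangle_{\rho_k}.$$

**A-JKO.** We have $\mathcal W_2^2(\mu_k,\rho^\delta)\le\|M_k+\delta\eta-\iota-u_k\|_{\rho_k}^2$, with equality at $\delta=0$. Minimality gives $\langle r_k,\eta\rangle_{\rho_k}=0$ for every $\eta$, so $r_k=0$.

**IA-JKO.** Since $\rho_k>0$ a.e., the continuous map $M_k$ is everywhere the gradient of its Brenier potential. It is strongly monotone, being the inverse of $\iota-\tau_kv_{k+1}$. So for $h\in C_c^\infty$ and small $|\delta|$, the map $M_k+\delta\nabla h$ is again a Brenier map. Minimality gives $\langle r_k,\nabla h\rangle_{\rho_k}=0$. Because $\rho_k$ is a density with finite second moment, cutoff and mollification extend this to all locally Lipschitz $h$ whose gradient grows at most linearly.

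The inverse of a Brenier map is a gradient, so $u_k$ is a gradient too. Hence the bracket in
$$r_k=\big[M_k-\iota-u_k+s_k\nabla(W_{k+1}\circ M_k)\big]+s_k(I-DM_k^\top)(\nabla W_{k+1}\circ M_k)$$
is a gradient of linear growth, and is orthogonal to $r_k$. Also $M_k-\iota=\tau_kv_{k+1}\circ M_k$ is $2L\tau_k$-Lipschitz. Pairing the display with $r_k$ gives
$$\|e_k\|=\|r_k\|_{\rho_k}/s_k\le2L\tau_k\|\nabla W_{k+1}\|_{\rho_{k+1}}\le C\tau_kN_{k+1}.$$
This bound suffices for the Grönwall argument in Lemma 2. Thus $N_{k+1}\le C$, and the claim follows. ∎

### B.2 Removing the Subsequence

We use the relative entropy method of Dafermos (1979) and DiPerna (1979).

**Proposition 2.** *Any two limits in Theorem 2 with the same data $(V,\alpha,\rho_0)$ coincide. Hence the whole sequence converges, and the limit depends on neither the grids nor the choice of scheme.*

*Proof.* Let $(\rho,v)$ and $(\rho',v')$ be two limits, with a common Lipschitz constant $L$. By the continuity equation, both positive densities are locally Lipschitz in $(x,t)$. Put $w=v-v'$, $f=\log(\rho/\rho')$ and $D_t=\partial_t+v\cdot\nabla$. Equations (4) and (11) give, a.e.,
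$$D_tf=-\nabla\cdot w-\langle w,\nabla\log\rho'\rangle,\qquad D_tw=-\alpha_tw-\nabla f-(Dv')w .$$
Define
$$H(t)=\int\big(f+\tfrac12|w|^2\big)\,d\rho_t=\mathrm{KL}(\rho_t\|\rho_t')+\tfrac12\|w_t\|_{\rho_t}^2 .$$
The integrand and its derivative $D_t$ grow at most quadratically. So $H$ is absolutely continuous, and differentiating along the flow $X_t$ gives
$$\dot H=-\int\nabla\cdot(\rho_tw)\,dx-\int\big[\alpha_t|w|^2+\langle(Dv')w,w\rangle\big]\,d\rho_t\le2LH .$$
Here the first integral vanishes because $\rho_tw\in W^{1,1}(\mathbb R^d;\mathbb R^d)$, and the inequality uses $\mathrm{KL}\ge0$. Since $H(0)=0$, Grönwall's inequality gives $H\equiv0$. Thus $\rho=\rho'$ and $v=v'$. ∎
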